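# Boolean Reasoning about Saturated Conditional Independence under Uncertainty: Axioms, Bounded Missing Rates, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which sets of saturated conditional independence statements are exactly those satisfied by one probability model with missing data. Domains are finite but of unrestricted size, and each variable may be declared complete or given a strict upper bound on its missing rate. The result is a complete axiomatization for all Boolean combinations of saturated statements. Without such declarations and bounds, it suffices to add one disjunctive rule to Link's four rules for implication. The same axioms govern Lien's multivalued dependencies. Satisfiability is NP-complete. Imposing any fixed rational bound strictly between 0 and 1 on all variables makes even ordinary implication coNP-complete, and rules out axiomatizations of bounded arity. For statements with non-empty conditions, a linear program over Levesque's situations gives the exact worst-case probability that a conclusion fails.

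## 1 Introduction

**Background.** A conditional independence (CI) statement $I(Y,Z\mid X)$ says that $Y$ is irrelevant to $Z$ once $X$ is known (Dawid 1979). For complete data, implication among CI statements is undecidable (Li 2023). The saturated (SCI) statements, which mention every variable, form a tractable fragment. Geiger and Pearl (1993) axiomatized it. Building on Fagin (1982), they also showed that every set of statements has an *Armstrong model*, which satisfies the consequences of the set and nothing else.

Link (2013a) extended SCI statements to missing data by exempting the events in which part of the condition is missing. His main theorem says that four rules are complete for the resulting implication problem. He also characterized that problem by the situations of Levesque (1989) and by the multivalued dependencies of Lien (1982). Later work allows variables to be declared complete (Link 2013b; for databases, Hartmann and Link 2012) or leaves the set of variables undetermined (Koehler and Link 2014). Hannula et al. (2025) study unconditional independence under a possible-world reading of missing values.

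**Motivation.** These results for SCI statements leave two gaps.

First, they derive one statement from a set of statements. In practice one also knows that certain independencies fail. For complete data, Armstrong models reduce such mixed knowledge to ordinary implication. With missing data they need not exist, as Section 2 shows. A related failure is known for functional dependencies with empty left-hand sides (Hartmann, Kirchberg, and Link 2012). Link's theorem therefore describes the intersections of the theories of probability models, but not the theories themselves.

Second, Link's counterexamples rely on variables that are missing with probability one. Suppose a variable is known to be missing in less than ten percent of all cases. The existing frameworks must treat it either as complete or as unrestricted.

**Contributions.** Our main result, Theorem 2, closes both gaps. For every set of complete variables and all strict bounds on the missing rates, it characterizes the SCI theories of single models over unrestricted finite domains. This gives a complete axiomatization for Boolean combinations of SCI statements, and also covers non-saturated statements in conclusions. Two of the rules are, to our knowledge, new. One has a disjunctive conclusion and the other has unboundedly many premises, and we prove that both features are necessary.

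Both new rules use a premise with an empty condition. If all given statements have non-empty conditions, then Armstrong models exist and the rates do not affect implication. For such statements the rates instead limit the probability with which a conclusion can fail, and we determine this limit exactly.

We then transfer the main theorem to database relations, and show that satisfiability is NP-complete. Implication of a disjunction is coNP-complete already in Link's setting. So is implication of a single statement under any fixed uniform rational bound in $(0,1)$.

**Organization.** Section 2 fixes the semantics, and Section 3 proves the main theorem. Sections 4, 5 and 6 give the logical, database and algorithmic characterizations. Section 7 concludes.

## 2 Conditional Independence and Missing Rates

Let $V$ be a finite non-empty set of random variables. We write $XY$ for $X\cup Y$ and identify a variable with its singleton. A *model* $P$ consists of a finite domain for each variable, containing the marker $\mu$, and a distribution on the product of these domains. An event of $X\subseteq V$ is *certain* if none of its values is $\mu$. For an event $\mathbf e$ of $V$, let $\mathrm{obs}(\mathbf e)=\{v: \mathbf e(v)\ne\mu\}$. A *context* of $X$ is a certain event of $X$ with positive probability, and $X$ is *observable* if it has a context.

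Let $X,Y,Z$ be disjoint. Following Link (2013a), $P$ *satisfies* $I(Y,Z\mid X)$ if $Y$ and $Z$ are independent under $P(\cdot\mid\mathbf x)$ for every context $\mathbf x$ of the *condition* $X$. The statement is *saturated* if $XYZ=V$. We abbreviate
$$[Y\mid X]=I(Y,\,V-XY\mid X).$$
The *theory* of $P$ is the set of SCI statements that $P$ satisfies. A *saturation* of $I(Y,Z\mid X)$ is an SCI statement $I(Y',Z'\mid X)$ with $Y\subseteq Y'$ and $Z\subseteq Z'$. A *formula* is a Boolean combination of SCI statements.

The *missing rate* of $v$ is $m_P(v)=P(v=\mu)$. A *specification* consists of a set $C\subseteq V$ of *complete* variables and a function $\rho:V\to(0,\infty]$. A model is *admissible* if
$$m_P(v)=0\ \text{ for } v\in C,\qquad m_P(v)<\rho(v)\ \text{ for } v\in V.$$
Implication $\models$ and validity refer to all admissible models. Link's setting is the *unconstrained* specification $C=\emptyset$, $\rho\equiv\infty$. The case of complete data is $C=V$.

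Call a set of variables a *factor* of a distribution if it is independent of the remaining variables. Thus $[Y\mid X]$ holds iff $Y$ is a factor of $P(\cdot\mid \mathbf x)$, viewed as a distribution on $V-X$, for every context $\mathbf x$ of $X$. We use three elementary facts.

- **(F1)** The factors form a Boolean algebra.
- **(F2)** Let $U$ be a factor, and condition on an event of $L$ with positive probability. Then $U-L$ is a factor of the result. If $L\cap U=\emptyset$, the marginal on $U$ is unchanged.
- **(F3)** If $U$ is a factor and $Y\subseteq U$, then $Y$ is a factor iff it is a factor of the marginal on $U$.

**Lemma 1** *Let $\mathbf x$ be a context of $X$, let $U$ be a factor of $P(\cdot\mid\mathbf x)$, and let $Y\subseteq U$ and $L\subseteq V-XU$. If $\mathbf x$ extends to a context of $XL$ and $P$ satisfies $[Y\mid XL]$, then $Y$ is a factor of $P(\cdot\mid\mathbf x)$.*

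**Proof** Let $(\mathbf x,\mathbf l)$ be the extension. Both $Y$ and $U$ are factors of $P(\cdot\mid\mathbf x,\mathbf l)$, so $Y$ is a factor of its marginal on $U$. By (F2), this is also the marginal of $P(\cdot\mid\mathbf x)$ on $U$. Now apply (F3). ∎

As a running example, let $a,b$ be the sensors of one station and $c,d$ those of another. In the unconstrained setting,
$$\{[ab\mid\emptyset],\ [a\mid c]\}\ \models\ [a\mid\emptyset]\vee[c\mid\emptyset]. \tag{1}$$
Indeed, if $[c\mid\emptyset]$ fails, then $c$ is not constant. Hence $c$ is observable, and Lemma 1 gives $[a\mid\emptyset]$.

Neither disjunct is implied alone. For the first, let $a=b$ be a fair bit and let $c,d$ always be missing. For the second, let $c=d$ be a fair bit and let $a,b$ be constant. So the premises of (1) have no Armstrong model. Moreover, the intersection of these two theories obeys every sound rule whose conclusion is a single statement, yet it is not a theory. Such rules therefore cannot characterize theories.

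## 3 Axiomatic Characterization

A probability distribution $q$ on the subsets of $V$ is *bounded* if $q(\{O:v\notin O\})<\rho(v)$ for all $v$. A family $\mathcal H$ of subsets of $V$ is *unavoidable* if every bounded $q$ gives positive probability to some set that includes a member of $\mathcal H$. In an admissible model the distribution of $\mathrm{obs}(\mathbf e)$ is bounded, so every unavoidable family has an observable member.

| Rule | Premises | Conclusion | Side conditions |
|---|---|---|---|
| $\mathcal T$ | none | $[V-X\mid X]$ | |
| $\mathcal S$ | $[Y\mid X]$ | $[V-XY\mid X]$ | |
| $\mathcal A$ | $[Y\mid X]$, $[Y'\mid X]$ | $[YY'\mid X]$ | |
| $\mathcal W$ | $[Y\mid X]$ | $[Y\mid XL]$ | $L\cap Y=\emptyset$ |
| $\mathcal R$ | $[U\mid X]$, $[Y\mid XL]$ | $[Y\mid X]$ | $Y\subseteq U$, $L\subseteq C-XU$ |
| $\mathcal M$ | $[U\mid\emptyset]$, $[Y\mid XL]$ | $[Y\mid X]\vee[c\mid L-c]$ | $XY\subseteq U$, $L\subseteq V-U$, $c\in V$ |
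| $\mathcal Q$ | $[U\mid\emptyset]$, and $[c\mid L]$ for all $L\in\mathcal H$ | $[c\mid\emptyset]$ | $c\in U$, $\mathcal H$ an unavoidable family of subsets of $V-U$ |

Table 1: The system $\mathfrak B$

The first four rules in Table 1 are Link's system $\mathfrak U$. Rule $\mathcal R$ is a form of the known contraction rule for complete variables (Hartmann and Link 2012; Link 2013b). Rules $\mathcal M$ and $\mathcal Q$ permit contraction on other evidence of observability, namely a dependence or the rate bounds. For instance, (1) is an instance of $\mathcal M$. If $\rho\equiv\frac12$, then $\{\{c,d\}\}$ is unavoidable, so $\mathcal Q$ derives $[a\mid\emptyset]$ from $[ab\mid\emptyset]$ and $[a\mid cd]$.

A set $\Gamma$ of SCI statements is *closed* if it contains the conclusion of every instance whose premises it contains. For $\mathcal M$, this means that it contains at least one disjunct.

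**Theorem 2** *Fix $V$ and a specification $(C,\rho)$. A set $\Gamma$ of SCI statements is the theory of an admissible model if and only if $\Gamma$ is closed under $\mathfrak B$. In that case the model can be chosen so that an arbitrary CI statement holds in it exactly when one of its saturations is in $\Gamma$.*

In the unconstrained setting, $\mathcal R$ and $\mathcal Q$ are trivial, the latter because every unavoidable family contains $\emptyset$. The theorem then says that theories are characterized by $\mathfrak U$ together with $\mathcal M$. For $C=V$, both $\mathcal M$ and $\mathcal Q$ follow from the other rules, and we recover Armstrong models for complete data.

The proof consists of the next three lemmas.

**Lemma 3** *The theory of an admissible model is closed under $\mathfrak B$.*

**Proof** The rules of $\mathfrak U$ follow from (F1) and (F2). For $\mathcal R$, every context of $X$ extends to a context of $XL$ since $L\subseteq C$, so Lemma 1 applies.

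For $\mathcal M$, suppose that $[c\mid L-c]$ fails. Then $c$ takes two values in some context of $L-c$, and one of them is not $\mu$. So $L$ has a context $\mathbf l$. Let $\mathbf x$ be any context of $X$. As $U$ is a factor of $P$, we have $P(\mathbf x,\mathbf l)=P(\mathbf x)P(\mathbf l)>0$, and $U-X$ is a factor of $P(\cdot\mid\mathbf x)$. Lemma 1 gives $[Y\mid X]$.

For $\mathcal Q$, some $L\in\mathcal H$ is observable, and Lemma 1 applies with $X=\emptyset$. ∎

**Frames.** A *situation* over $B\subseteq V$ is a pair $s=(T,D)$ of disjoint subsets of $B$ with $C\cap B\subseteq TD$. We put $N(s)=B-TD$. Informally, the variables in $T$ are constant, those in $D$ vary together, and those in $N(s)$ are missing. The situation *violates* $I(Y,Z\mid X)$ if $X\subseteq T$ and $D$ meets both $Y$ and $Z$. Otherwise it *satisfies* the statement. It *exposes* the sets $T\cup(C\cap B)\cup\{j\}$ for $j\in D$, or just $T$ if $D=\emptyset$.

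A *frame* is a partition of $V$ into *blocks*, together with a non-empty set $\Omega_B$ of situations over each block $B$. If $|B|\ge2$, then $\Omega_B$ must contain the *root* $(\emptyset,B)$. Let $K_B$ be the family of all subsets of the sets exposed by members of $\Omega_B$. The frame *violates* $I(Y,Z\mid X)$ if

1. $X\cap B\in K_B$ for every block $B$, and
2. for some block $B$, a member of $\Omega_B$ violates $I(Y\cap B,Z\cap B\mid X\cap B)$.

The frame is *admissible* if each $K_B$ carries a distribution $q_B$ with $q_B(\{O:v\notin O\})<\rho(v)$ for all $v\in B$.

To realize a frame we combine small examples that use disjoint values, a standard device in dependency theory (Beeri, Fagin, and Howard 1977). The additional point is to create each dependence while making as few sets observable as possible.

**Lemma 4** *For every admissible frame there is an admissible model $P$, uniform on its support, that violates exactly the CI statements violated by the frame. Each violation is witnessed by events $\mathbf x,\mathbf y,\mathbf z$, with $\mathbf x$ certain, such that $P(\mathbf x,\mathbf y)>0$, $P(\mathbf x,\mathbf z)>0$ and $P(\mathbf x,\mathbf y,\mathbf z)=0$.*

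**Proof** Fix a block $B$. Enlarging sets lowers missing rates, so we may assume that $q_B$ is supported on maximal members of $K_B$. These include $C\cap B$. As the bounds are strict, we may also assume that $q_B$ is rational.

List the members of $\Omega_B$. Unless $K_B=\{\emptyset\}$, append $n\,q_B(O)$ copies of $(O,\emptyset)$ for each $O$ in the support of $q_B$, where $n$ is a large common denominator. The copies violate nothing and do not change $K_B$. Let $(T,D)$ be entry $i$ of the list. For each $j\in D$, or for $j=0$ if $D=\emptyset$, define an event of $B$ by
$$\mathbf e_{i,j}(v)=\begin{cases} i & \text{if } v\in T,\\ (i,j) & \text{if } v\in D\text{, and } v=j \text{ or } v\in C,\\ \mu & \text{otherwise.}\end{cases}$$
Let $P_B$ be uniform on these events. Complete variables are never missing. As $n$ grows, the missing rates tend to those of $q_B$, and they equal those of $q_B$ if $K_B=\{\emptyset\}$. So the bounds hold for large $n$. The sets $\mathrm{obs}(\mathbf e_{i,j})$ are the exposed sets, so the observable sets of $P_B$ are the members of $K_B$.

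Let $X,Y,Z\subseteq B$ be disjoint, with $Y$ and $Z$ non-empty. We claim that $P_B$ violates $I(Y,Z\mid X)$ iff a member of $\Omega_B$ does.

Suppose that entry $i$, say $(T,D)$, violates the statement. Choose $a\in D\cap Y$ and $b\in D\cap Z$. In the context that assigns $i$ to all of $X$, the values $a=(i,a)$ and $b=(i,b)$ both occur, but never together. This is a violation of the stated form.

Suppose that no entry violates the statement. Then $X\neq\emptyset$, because of the root. A context of $X$ therefore determines an entry $(T,D)$. If $X$ meets $D$, the context also determines $j$, and the conditional distribution is a point mass. Otherwise $X\subseteq T$, and only variables in $D$ vary. Since $D$ misses $Y$ or $Z$, the two sets are independent. This proves the claim.

Let $P$ be the product of the $P_B$. The contexts of a set $X\subseteq V$ are the combinations of contexts of the sets $X\cap B$, so $X$ is observable iff condition 1 holds. In any context the blocks remain mutually independent. Hence $Y$ and $Z$ are independent iff $Y\cap B$ and $Z\cap B$ are independent for every $B$. The lemma now follows from the claim. ∎

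For example, take the blocks $ab$ and $cd$, each with only its root, and let $C=\emptyset$. In the resulting model exactly one sensor of each station reports. The model satisfies $[ab\mid\emptyset]$ and $[a\mid cd]$, but violates $[a\mid\emptyset]$. The frame is admissible for $\rho\equiv r$ whenever $r>\frac12$, so the threshold $\frac12$ in the earlier example is sharp.

**Completeness.** Let $\Gamma$ be closed. By $\mathcal T,\mathcal S,\mathcal A$, the sets $Y$ with $[Y\mid X]\in\Gamma$ form a Boolean algebra. Its atoms form a partition $\Pi(X)$ of $V-X$, which is Link's independence basis. Applying $\mathcal W,\mathcal S,\mathcal W,\mathcal S$ in turn gives
$$[Y\mid X]\in\Gamma,\ X\subseteq X'\quad\Longrightarrow\quad[Y-X'\mid X']\in\Gamma. \tag{2}$$
So for $X\subseteq X'$, each member of $\Pi(X')$ lies within a member of $\Pi(X)$.

Call $L$ *witnessed* if $[c\mid L-c]\notin\Gamma$ for some $c\in V$. By $\mathcal W$, subsets of witnessed sets are witnessed. Furthermore,
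$$D\in\Pi(X),\ |D|\ge2,\ c\in D\quad\Longrightarrow\quad Xc\text{ is witnessed}. \tag{3}$$

**Lemma 5** *For every closed $\Gamma$ there is an admissible frame that violates a CI statement $I(Y,Z\mid X)$ iff some member of $\Pi(X)$ meets both $Y$ and $Z$.*

**Proof** The blocks are the members of $\Pi(\emptyset)$. Call a subset $L$ of a block $B$ *allowed* if $L-C$ is witnessed, or if all blocks other than $B$ are singletons. The empty set is always allowed, by (3) or by the second clause. Let $\Omega_B$ consist of

- (a) the situations $(X_0\cup((C\cap B)-D),\,D)$, where $X_0\subseteq B$, $D\in\Pi(X_0)$, $D\subseteq B$ and $|D|\geq2$;
- (b) the situations $(L,\emptyset)$, where $L$ is allowed and $C\cap B\subseteq L\subseteq B$.

Type (b) makes $\Omega_B$ non-empty, and type (a) supplies the root. The allowed sets are closed under taking subsets and under adding $C\cap B$. By (3), situations of type (a) expose only allowed sets. Hence $K_B$ is exactly the family of allowed subsets of $B$.

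*Admissibility.* If all blocks other than $B$ are singletons, then $B\in K_B$, and we let $q_B(B)=1$. Otherwise, choose $c$ in a non-singleton block other than $B$. Let $\mathcal H$ be the family of subsets of $B$ that are not in $K_B$. No $L\in\mathcal H$ is witnessed, so $[c\mid L]\in\Gamma$ for all $L\in\mathcal H$. If $\mathcal H$ were unavoidable, rule $\mathcal Q$ with $U=V-B$ would give $[c\mid\emptyset]\in\Gamma$, contrary to the choice of $c$. So there is a bounded $q$ under which $O\cap B\in K_B$ with probability one. Let $q_B$ be the distribution of $O\cap B$.

*If.* Let $E\in\Pi(X)$ meet $Y$ and $Z$. By (3), $X$ is witnessed, so condition 1 holds. Let $B$ be the block that includes $E$. By (2), $E\subseteq D\subseteq B$ for some $D\in\Pi(X\cap B)$. The situation of type (a) for $X_0=X\cap B$ and $D$ gives condition 2.

*Only if.* Suppose that conditions 1 and 2 hold, the latter through $(T,D)\in\Omega_B$. This situation is of type (a), for some $X_0$. We have $X\cap B\subseteq T$, and $D$ meets $Y$ and $Z$. Let $E$ be a member of $\Pi(X)$ that meets $D$. Then $E\subseteq B$, and it suffices to prove $D\subseteq E$.

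We start from $[E\mid X]\in\Gamma$ and remove the blocks $B'\neq B$ from the condition, one at a time. Let the current condition be $X_1L$, where $X_1\cap B'=\emptyset$ and $L=X\cap B'$. The set $L$ is allowed by condition 1. Since $|B|\ge2$, this means that $L-C$ is witnessed, say by $c$.

Put $U=V-B'$ and $X_2=X_1\cup(L-C)$. By (2), $[U-X_1\mid X_2]\in\Gamma$. Rule $\mathcal R$ removes $L\cap C$ and gives $[E\mid X_2]\in\Gamma$. Now apply $\mathcal M$ to $[U\mid\emptyset]$ and $[E\mid X_2]$, with the set $L-C$ and the variable $c$. The second disjunct is not in $\Gamma$, so $[E\mid X_1]\in\Gamma$.

After all removals we have $[E\mid X\cap B]\in\Gamma$. By (2), $[E-T\mid T]\in\Gamma$, and by $\mathcal W$, $[D\mid T]\in\Gamma$. Intersecting gives $[E\cap D\mid T]\in\Gamma$. Since $T-X_0\subseteq C-X_0D$, rule $\mathcal R$ with the premise $[D\mid X_0]$ gives $[E\cap D\mid X_0]\in\Gamma$. As $D$ is an atom and $E\cap D\neq\emptyset$, we conclude that $D\subseteq E$. ∎

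**Proof of Theorem 2** Lemma 3 is one direction. For the other, apply Lemma 4 to the frame of Lemma 5. The resulting model satisfies $I(Y,Z\mid X)$ iff no member of $\Pi(X)$ meets both $Y$ and $Z$. This holds iff some saturation of the statement is in $\Gamma$. For an SCI statement, it holds iff the statement itself is in $\Gamma$. ∎

**Corollary 6** *For every specification:*

1. *A formula is valid iff it follows by propositional logic from the instances of $\mathfrak B$, each read as an implication.*
2. *A formula implies a disjunction of arbitrary CI statements iff it implies the disjunction of all their saturations.*

**Proof** By Theorem 2, the truth assignments that satisfy all instances are exactly the theories of admissible models. This gives part 1. For part 2, a saturation implies the original statement. Conversely, suppose that a model satisfies the formula and violates all the saturations. Theorem 2 provides a model with the same theory that violates all the original statements. ∎

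Part 2 is an analogue of the result of Gyssens, Niepert, and Van Gucht (2014), who derive a single arbitrary statement from saturated ones over complete data.

**Unbounded arity.** Rule $\mathcal Q$ cannot be replaced by rules of bounded size. The proof follows the usual pattern for such results (Casanova, Fagin, and Papadimitriou 1984).

**Theorem 7** *Let $C=\emptyset$ and $\rho\equiv r$, where $0<r<1$. For every $k\ge1$ there is a set $V$ over which the valid formulas with at most $k$ statements do not propositionally entail all valid implications $\Sigma\models\varphi$ among SCI statements.*

**Proof** Let $V=\{a,b\}\cup W$ with $|W|=g$, and put $t=\lfloor(1-r)g\rfloor+1$. Choose $g$ so large that $t>k/r$. In particular, $2\le t\le g$. Let $\mathcal H$ be the family of $t$-element subsets of $W$. It is unavoidable: if at most $t-1$ variables of $W$ are ever observed together, their average missing rate is at least $r$.

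For $\mathcal G\subseteq\mathcal H$, define a frame $F_{\mathcal G}$ with blocks $ab$ and $W$. The first block has its root and $(ab,\emptyset)$. The second has its root and all $(L,\emptyset)$ such that $L$ includes no member of $\mathcal G$. These sets $L$ then form $K_W$.

Let $\Gamma$ be the set of SCI statements that $F_{\mathcal H}$ does not violate. It contains $[ab\mid\emptyset]$ and $[a\mid L]$ for all $L\in\mathcal H$, but not $[a\mid\emptyset]$. So the truth assignment $\Gamma$ falsifies an instance of $\mathcal Q$.

Now take any $k$ statements or fewer. For each one whose condition includes a member of $\mathcal H$, put one such member into $\mathcal G$. Then $F_{\mathcal G}$ and $F_{\mathcal H}$ agree on these statements. Deleting from $W$ a uniformly random element of each member of $\mathcal G$ gives missing rates of at most $k/t<r$, so $F_{\mathcal G}$ is admissible. By Lemma 4, $\Gamma$ agrees on these statements with an admissible model. Hence $\Gamma$ satisfies every valid formula with at most $k$ statements. ∎

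## 4 Logical Characterizations

**Levesque's situations.** Given a situation $(T,D)$ over $V$, make the literal $v'$ true iff $v\notin D$, and make $\neg v'$ true iff $v\notin T$. This is a situation in Levesque's sense, and it is classical on $C$. It violates $I(Y,Z\mid X)$ iff it falsifies Link's translation
$$\bigvee_{v\in X}\neg v'\ \vee\ \bigwedge_{v\in Y}v'\ \vee\ \bigwedge_{v\in Z}v'.$$
Link showed that single situations suffice for unconstrained implication. For formulas, Lemmas 3–5 show that frames take their place. Evaluate a formula in a frame by letting a statement be true iff the frame does not violate it.

**Corollary 8** *A formula holds in some admissible model iff it holds in some admissible frame.* ∎

**Non-empty conditions.** Let $P(\mathbf e)>0$. We say that $[Y\mid X]$ *fails at* $\mathbf e$ if $\mathbf e(X)$ is certain and $Y$ is not a factor of $P(\cdot\mid\mathbf e(X))$. The *failure probability* $\delta_P(\varphi)$ is the total probability of the events at which $\varphi$ fails. Thus $P$ satisfies $\varphi$ iff $\delta_P(\varphi)=0$.

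**Lemma 9** *Let $P$ be admissible, and let the SCI statement $\varphi$ fail at $\mathbf e$. Then some situation $s$ over $V$ violates $\varphi$, has $N(s)\cap\mathrm{obs}(\mathbf e)=\emptyset$, and violates only SCI statements that fail at $\mathbf e$.*

**Proof** Let $\varphi=[Y\mid X]$ and $\mathbf x=\mathbf e(X)$. By (F1), some minimal non-empty factor $D$ of $P(\cdot\mid\mathbf x)$ meets both $Y$ and $V-XY$. Put $T=\mathrm{obs}(\mathbf e)-D$ and $s=(T,D)$. Since $C\subseteq\mathrm{obs}(\mathbf e)$ and $X\subseteq T$, this is a situation with the first two properties.

Suppose that $s$ violates a statement $[Y'\mid X']$ that does not fail at $\mathbf e$. Then $X'\subseteq T$, and $Y'$ is a factor of $P(\cdot\mid\mathbf e(X'))$. By (F2), both $Y'-T$ and $D$ are factors of $P(\cdot\mid\mathbf e(T))$. So their intersection $Y'\cap D$ is a factor too. The marginal on $D$ is the same as under $P(\cdot\mid\mathbf x)$. By (F3), $Y'\cap D$ is therefore a factor of $P(\cdot\mid\mathbf x)$. It is a non-empty proper subset of $D$, a contradiction. ∎

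**Theorem 10** *Let $\Sigma$ consist of SCI statements with non-empty conditions. For every specification, $\Sigma$ has an admissible Armstrong model. It implies an SCI statement $\varphi$ iff every situation over $V$ that satisfies $\Sigma$ also satisfies $\varphi$. In particular, its consequences do not depend on $\rho$.*

**Proof** Take the frame with the single block $V$ and all situations that satisfy $\Sigma$. These include $(\emptyset,V)$ and $(V,\emptyset)$, so it is an admissible frame. Its model from Lemma 4 satisfies $\Sigma$, and violates every statement that one of these situations violates. By Lemma 9, any SCI statement violated by an admissible model of $\Sigma$ is violated by one of these situations. ∎

For such statements, the rates control how often a conclusion fails. The exact bound is a problem in probabilistic logic (Nilsson 1986) over situations. Kenig and Suciu (2022) study a different quantitative question, with complete data and mutual information as the measure.

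**Theorem 11** *Let $\Sigma\cup\{\varphi\}$ consist of SCI statements with non-empty conditions, and let $p:\Sigma\to[0,1]$. The following two numbers are equal:*

1. *the supremum of $\delta_P(\varphi)$ over all admissible $P$ with $\delta_P(\sigma)\le p(\sigma)$ for all $\sigma\in\Sigma$;*
2. *the supremum of $\lambda(s\text{ violates }\varphi)$ over all distributions $\lambda$ on the situations over $V$ with*
$$\lambda(s\text{ violates }\sigma)\le p(\sigma)\quad(\sigma\in\Sigma),\qquad \lambda(v\in N(s))<\rho(v)\quad(v\in V).$$

**Proof** Given $P$, map each event at which $\varphi$ fails to a situation from Lemma 9, and map every other event to $(V,\emptyset)$. The image $\lambda$ of $P$ satisfies
$$\lambda(s\text{ violates }\varphi)=\delta_P(\varphi),\quad \lambda(s\text{ violates }\sigma)\le\delta_P(\sigma),\quad \lambda(v\in N(s))\le m_P(v).$$

Conversely, given $\lambda$, draw $s=(T,D)$ from $\lambda$ and an independent fair bit $j$. Assign the value $s$ to the variables in $T$, the value $(s,j)$ to those in $D$, and $\mu$ to the rest. Then $m_P(v)=\lambda(v\in N(s))$. A context of a non-empty set determines $s$, and it also determines $j$ if the set meets $D$. So a statement with a non-empty condition fails at the drawn event iff $s$ violates it. ∎

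For example, a situation that violates $[a\mid d]$ violates $[ab\mid d]$ if $c\in D$, and violates $[a\mid cd]$ if $c\in T$. The first half of the proof therefore gives
$$\delta_P([a\mid d])\ \le\ \delta_P([ab\mid d])+\delta_P([a\mid cd])+m_P(c).$$
This quantifies the unsoundness of weak contraction found by Link. If both premises hold, the conclusion fails with probability at most $m_P(c)$. For $c\notin C$, the situation $(d,ab)$ shows that this bound is tight.

## 5 Characterization by Data Dependencies

A *relation* is a finite non-empty set of tuples over $V$, in which $\mu$ may occur. It is *admissible* if its uniform distribution is. Identify $[Y\mid X]$ with the multivalued dependency $X\twoheadrightarrow Y$ of Lien (1982). A relation satisfies it if, for each certain value of $X$, the tuples with that value form the product of their projections on $Y$ and $V-XY$.

We consider Boolean combinations of dependencies about the whole relation. These differ from the Boolean dependencies of Hartmann and Link (2012), which impose a propositional formula on every pair of tuples.

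**Theorem 12** *For every specification, $\Gamma$ is the set of dependencies satisfied by some admissible relation iff $\Gamma$ is closed under $\mathfrak B$. Hence the same formulas are valid for admissible relations and for admissible models.*

**Proof** Let $\Gamma$ be closed, and take the support of the model from Lemmas 4 and 5. It is admissible because the model is uniform. If the model satisfies a statement, then its support satisfies the dependency. If the model violates it, the events in Lemma 4 show that the support violates the dependency.

Conversely, call a set a factor of a relation if the relation is the product of its projections on that set and on its complement. Facts (F1)–(F3) remain true with projection in place of marginalization and selection in place of conditioning. The proofs of Lemmas 1 and 3 use these facts and three others. Values that occur on a factor and on its complement also occur together. A variable that is not a factor takes two values. Every unavoidable family has an observable member. All three hold for admissible relations, the last by applying the definition to the uniform distribution. ∎

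## 6 Algorithmic Characterization

Statements are given by listing their three sets, and finite rate bounds are rationals written in binary.

**Theorem 13**

1. *Given a formula and a specification, it is NP-complete to decide whether the formula holds in some admissible model.*
2. *In the unconstrained setting, deciding $\Sigma\models\varphi_1\vee\dots\vee\varphi_k$ for SCI statements is coNP-complete, with $k$ part of the input.*
3. *For $C=\emptyset$ and $\rho\equiv r$, where $r\in(0,1)$ is any fixed rational, deciding $\Sigma\models\varphi$ for SCI statements is coNP-complete.*

**Proof** *Upper bounds.* By Corollary 8, a satisfiable formula holds in an admissible frame. We shrink this frame as follows.

- Keep the roots.
- For each violated statement in the formula, keep one situation that establishes condition 2, and one situation per block that establishes condition 1.
- By Carathéodory's theorem, as used by Fagin, Halpern, and Megiddo (1990), each $q_B$ can be replaced by a distribution with the same missing rates on at most $|B|+1$ sets. For each of these sets, keep a situation that exposes a superset of it.

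Removing situations creates no violations. So we obtain an admissible frame of polynomial size in which the formula holds. The formula can be evaluated directly, and admissibility can be checked by linear programming over the exposed sets. This gives the upper bounds in all three parts.

*Lower bounds.* It suffices to treat parts 2 and 3. Take a 3-CNF formula over $x_1,\dots,x_n$ in which no clause mentions a variable twice. Let $V$ be the disjoint union of $\{a,b\}$ and sets $B_1,\dots,B_n$. Each literal $\ell\in\{x_i,\neg x_i\}$ receives a set $L_\ell\subseteq B_i$, specified below. For a clause $\gamma$, put $L_\gamma=\bigcup_{\ell\in\gamma}L_{\neg\ell}$. Let $\Sigma_0$ consist of $[ab\mid\emptyset]$, all $[B_i\mid\emptyset]$, and all $[a\mid L_\gamma]$. We make two observations.

(i) Suppose that $P$ satisfies $\Sigma_0$ and violates $[a\mid\emptyset]$, and that for each $i$ one of $L_{x_i},L_{\neg x_i}$ is observable. For each $i$, make true a literal whose set is observable. By Lemma 1, no $L_\gamma$ is observable. As the $B_i$ are mutually independent, every clause has a literal $\ell$ such that $L_{\neg\ell}$ is unobservable. This literal is true, so the 3-CNF formula is satisfiable.

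(ii) Suppose that a satisfying assignment is given. Let $a=b$ be a fair bit. Independently, give each $B_i$ a distribution in which the set of the false literal is unobservable. Then no $L_\gamma$ is observable, so the model satisfies $\Sigma_0$ and violates $[a\mid\emptyset]$.

For part 2, let $B_i=\{u_i,u_i',w_i\}$, $L_{x_i}=\{u_i\}$ and $L_{\neg x_i}=\{u_i'\}$. We ask whether
$$\Sigma_0\models[a\mid\emptyset]\vee\bigvee_{i=1}^n[u_iu_i'\mid\emptyset].$$
If $[u_iu_i'\mid\emptyset]$ fails, then $u_i$ or $u_i'$ is observable. So (i) applies to every counterexample. In (ii), let the variable of the true literal and $w_i$ be the same fair bit, and let the third variable of $B_i$ always be missing. Then all disjuncts fail. Thus the implication fails iff the 3-CNF formula is satisfiable.

For part 3, fix integers $h>1/r$ and $g\ge h$ with $(h-1)/g\le1-r$. The $h$-element subsets of a $g$-element set $B$ form an unavoidable family, by the averaging argument of Theorem 7. A single such subset is avoidable: delete one of its elements uniformly at random. Hence a minimal unavoidable subfamily $H_1,\dots,H_m$ has $m\ge2$. This gadget depends only on $r$.

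Let each $B_i$ be a copy of $B$, and let $L_{x_i}$ and $L_{\neg x_i}$ be the copies of $H_1$ and $H_2$. Obtain $\Sigma$ from $\Sigma_0$ by adding $[a\mid H]$ for every copy $H$ of $H_3,\dots,H_m$. We ask whether $\Sigma\models[a\mid\emptyset]$.

In an admissible counterexample, Lemma 1 makes these further copies unobservable. Unavoidability then lets us apply (i). Conversely, by minimality, for each $j\in\{1,2\}$ some bounded distribution avoids all members of the family other than $H_j$. Draw the observed variables of $B_i$ from the distribution that belongs to the true literal, and give them the value $0$. Then (ii) yields an admissible counterexample that also satisfies the added statements. ∎

Two natural problems are tractable in Link's setting. The first part of the next theorem is a simple consequence of his completeness argument. It removes the extra factor in his almost linear bound, which relies on the algorithm of Galil (1982).

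**Theorem 14** *In the unconstrained setting, for SCI statements, $\Sigma\models\varphi$ can be decided in linear time. Whether $\Sigma$ has an Armstrong model can be decided in polynomial time.*

**Proof** Call $a,b\notin X$ *linked at* $X$ if no member of $\Sigma$ with condition included in $X$ has them on different sides. This is an equivalence relation on $V-X$. If $Y$ is a union of its classes, then $\mathfrak U$ derives $[Y\mid X]$. Otherwise some $a\in Y$ is linked to some $b\notin Y$. Let $X$ be constantly $0$, let $a=b$ be a fair bit, and let all other variables be missing. This model satisfies $\Sigma$ and violates $[Y\mid X]$. So implication is decided by computing the classes. Partition refinement does this in linear time (Paige and Tarjan 1987).

Let $\Sigma^*$ be the set of implied SCI statements, and define $\Pi$ and witnessed sets with respect to $\Sigma^*$. By Theorem 2, an Armstrong model exists iff $\Sigma^*$ is closed under $\mathcal M$. We claim that closure fails iff there are a member of $\Sigma$ with condition $R$, a block $B\in\Pi(\emptyset)$, and variables $a,b\notin B$ on different sides of that member, such that $R\cap B$ is witnessed and $a,b$ are linked at $R-B$. This can be tested in polynomial time.

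Given such objects, let $Y$ be the class of $a$ at $R$. Then $\mathcal M$ fails for $U=V-B$, $X=R-B$ and $L=R\cap B$.

Conversely, suppose that $\mathcal M$ fails for $U,X,Y,L,c$. Then $L$ is witnessed, and some $a\in Y$ and $b\in U-XY$ are linked at $X$ but not at $XL$. Add the sets $L\cap B$, for the blocks $B\subseteq V-U$, to $X$ one at a time. At some step, $a,b$ are linked at the current set $X_1$ but not at $X_1\cup(L\cap B)$. So a member of $\Sigma$ with condition $R\subseteq X_1\cup(L\cap B)$ has them on different sides. Since $R-B\subseteq X_1$ and $R\cap B\subseteq L$, the claim follows. ∎

## 7 Conclusion and Future Work

Under uncertainty, the implication rules for SCI statements do not suffice to tell which combinations of independence and dependence are consistent. The reason is that a dependence, like a rate bound, is evidence that some values are observed, and this evidence permits contraction across independent parts of a model. Rules $\mathcal M$ and $\mathcal Q$ capture the effect completely, for probability models and for relations.

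Three restrictions remain. Our models use domains of unrestricted finite size, and we have not characterized the theories over prescribed domains. Our rate bounds are strict, whereas non-strict bounds can force particular patterns of missing values and may need further rules. Finally, Theorem 11 assumes non-empty conditions. For the remaining statements, the product structure of frames suggests that the worst-case failure probability is governed by a non-linear program.

## References

Beeri, C.; Fagin, R.; and Howard, J. H. 1977. A complete axiomatization for functional and multivalued dependencies in database relations. In *SIGMOD*, 47–61.

Casanova, M. A.; Fagin, R.; and Papadimitriou, C. H. 1984. Inclusion dependencies and their interaction with functional dependencies. *J. Comput. Syst. Sci.* 28(1):29–59.

Dawid, A. P. 1979. Conditional independence in statistical theory. *J. Royal Statistical Society B* 41(1):1–31.

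Fagin, R. 1982. Horn clauses and database dependencies. *J. ACM* 29(4):952–985.

Fagin, R.; Halpern, J. Y.; and Megiddo, N. 1990. A logic for reasoning about probabilities. *Inf. Comput.* 87:78–128.

Galil, Z. 1982. An almost linear-time algorithm for computing a dependency basis in a relational database. *J. ACM* 29(1):96–102.

Geiger, D., and Pearl, J. 1993. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics* 21(4):2001–2021.

Gyssens, M.; Niepert, M.; and Van Gucht, D. 2014. On the completeness of the semigraphoid axioms for deriving arbitrary from saturated conditional independence statements. *Inf. Process. Lett.* 114(11):628–633.

Hannula, M.; Hirvonen, M.; Kontinen, J.; and Link, S. 2025. Independence under incomplete information. arXiv:2505.05866.

Hartmann, S.; Kirchberg, M.; and Link, S. 2012. Design by example for SQL table definitions with functional dependencies. *VLDB J.* 21(1):121–144.

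Hartmann, S., and Link, S. 2012. The implication problem of data dependencies over SQL table definitions. *ACM Trans. Database Syst.* 37(2):Article 13.

Kenig, B., and Suciu, D. 2022. Integrity constraints revisited: From exact to approximate implication. *Log. Methods Comput. Sci.* 18(1).

Koehler, H., and Link, S. 2014. Saturated conditional independence with fixed and undetermined sets of incomplete random variables. In *UAI*.

Levesque, H. 1989. A knowledge-level account of abduction. In *IJCAI*, 1061–1067.

Li, C. T. 2023. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory* 69(6). arXiv:2205.11461.

Lien, Y. E. 1982. On the equivalence of database models. *J. ACM* 29(2):333–362.

Link, S. 2013a. Reasoning about saturated conditional independence under uncertainty: Axioms, algorithms, and Levesque's situations to the rescue. In *AAAI*.

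Link, S. 2013b. Sound approximate reasoning about saturated conditional probabilistic independence under controlled uncertainty. *J. Applied Logic* 11(3):309–327.

Nilsson, N. J. 1986. Probabilistic logic. *Artif. Intell.* 28(1):71–87.

Paige, R., and Tarjan, R. E. 1987. Three partition refinement algorithms. *SIAM J. Comput.* 16(6):973–989.
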